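# On the Complexity of Testing Linear Dynamic Environments

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the number of queries needed to test whether an environment evolves according to a fixed linear rule over a finite field. Goldreich and Ron gave a tester that makes $n^\gamma$ queries to a one-dimensional environment of size $n$, where $\gamma<1$ tends to $1$ as the (prime) order of the field grows. They asked whether polylogarithmic complexity is possible.

We determine the optimal exponent up to a constant factor. For every one-dimensional linear rule that depends on at least two cells, over any finite field of characteristic $p$, testing $\Theta(n)$ steps with a small constant proximity parameter has query complexity $n^{\Theta(1/\log p)}$. Our tester is nonadaptive and has one-sided error. The lower bound holds in every dimension and for arbitrary testers. In particular, the XOR rule has no polylogarithmic tester.

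**Keywords:** Property testing, linear cellular automata, tensor product codes, expander graphs.

## 1 Introduction

A dynamic environment is an array of cells whose states are repeatedly updated by a local rule. Goldreich and Ron [GR17] introduced the problem of testing, by inspecting few cells, whether an observed environment follows a given rule. One of their two main positive results is that linear rules can be tested with a sublinear number of queries. We ask how small this number can be.

### 1.1 The model

Let $\Sigma$ be a finite field of characteristic $p$. A $d$-dimensional *linear rule* is given by coefficients $\alpha_\sigma\in\Sigma$, for $\sigma\in\{-1,0,1\}^d$. An environment $\mathtt{ENV}:\{0,\dots,t-1\}\times[n]^d\to\Sigma$ is *legal* if, for all $\tau<t-1$ and $x\in[n]^d$,
$$\mathtt{ENV}(\tau+1,x)=\sum_\sigma\alpha_\sigma\,\mathtt{ENV}(\tau,x+\sigma).$$
The boundary is either *null*, meaning that cells outside $[n]^d$ hold zero (as in [GR17]), or *cyclic* (as in [NR21]). Our results hold for both. States are fully visible.

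An environment is *$\epsilon$-far* from legal if it differs from every legal one on more than $\epsilon tn^d$ points. An *$\epsilon$-tester* accepts legal environments and rejects $\epsilon$-far ones, each with probability at least $2/3$. It is *time-conforming* if it never queries an earlier time after a later one. Every nonadaptive tester can be made time-conforming.

We call a rule *non-degenerate* if at least two of its coefficients are nonzero. The other rules are testable with $O(1/\epsilon)$ queries [GR17, Sec. 2.2].

### 1.2 Our results

For fields of prime order, Goldreich and Ron obtained a tester of complexity $\mathrm{poly}(1/\epsilon)\cdot n^\gamma$, where $\gamma<d$ [GR17, Thm. 1.7]. Their tester compares a random cell with all the initial cells that influence it. For $d=1$ their exponent is $0.8$ when $p=2$, and it tends to $1$ as $p$ grows. Our first result is a tester whose exponent tends to $0$.

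**Theorem 1.1** (a faster tester): *There is an absolute constant $C$ such that every one-dimensional linear rule over a finite field of characteristic $p$ has a nonadaptive, one-sided error $\epsilon$-tester of query complexity*
$$\mathrm{poly}\big(p\lceil t/n\rceil/\epsilon\big)\cdot\min(n,t)^{C/\log p}.$$

This improves the known exponent when $t=O(n)$ and $p$ exceeds an absolute constant. We claim no improved upper bound for small $p$.

The proof views the environment as a word of a tensor product code, with one factor for each base-$p$ digit. It uses the analysis of tensor codes by Ben-Sasson and Sudan [BS06] and Viderman [Vid15]. To show that the factors have constant relative distance, we adapt ideas that Buhovsky, Logunov, Malinnikova and Sodin [BLMS22] developed for discrete harmonic functions.

Goldreich and Ron asked whether polylogarithmic complexity is possible [GR17, Open Problem 5.7], and Nakar and Ron raised the question again for the XOR rule [NR21, Sec. 1.5]. The answer is negative for every non-degenerate rule.

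**Theorem 1.2** (a polynomial lower bound): *For every $d\ge1$ there are $\epsilon,c>0$ such that the following holds for every non-degenerate $d$-dimensional linear rule over a finite field of characteristic $p$. For all sufficiently large $t$ and all $n\ge10t$, every $\epsilon$-tester makes at least $t^{c/\log p}$ queries. This holds even for adaptive, two-sided error testers that are not time-conforming.*

*Furthermore, if $d=1$ or the boundary is cyclic, then the same holds for any $t=O(n)$, with $\epsilon$ depending also on the hidden constant.*

The main ingredient is a set system with a bottleneck. It is modeled on the bottleneck for independent sets in random bipartite graphs, due to Dyer, Frieze and Jerrum [DFJ02]. We embed this set system in the digits of the space and time coordinates.

**Corollary 1.3** (the optimal exponent): *For $d=1$, $t=\Theta(n)$ and every sufficiently small constant $\epsilon>0$, the query complexity of testing any fixed non-degenerate linear rule is $n^{\Theta(1/\log p)}$.*

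### 1.3 Organization

Section 2 collects some algebraic observations. Theorems 1.1 and 1.2 are proved in Sections 3 and 4, which can be read independently. Section 5 lists open problems.

## 2 Some simple observations

Associate with the rule the Laurent polynomial $f=\sum_\sigma\alpha_\sigma X^\sigma$, and with a point $z=(\tau,x)$ the polynomial $P_z=X^xf^\tau$. The *free evolution* of $g:\mathbb Z^d\to\Sigma$, that is, its evolution on the infinite grid, is
$$E_g(z)=\sum_y\big([X^y]P_z\big)\,g(y).$$
If $N$ is a power of $p$, then
$$f^N=\sum_\sigma\alpha_\sigma^N X^{N\sigma}.\tag{1}$$
Thus an evolution sampled on a grid of spacing $N$ follows the rule with coefficients $\alpha_\sigma^N$. This identity also underlies the tester of [GR17].

In the following three cases, the legal environments are exactly the restrictions of certain free evolutions.

1. *Cyclic boundary.* These are the free evolutions with period $n$ in each space coordinate.
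2. *Null boundary, $d=1$ and $\alpha_{-1}\alpha_1\ne0$.* Define the reflection
$$(\rho_aE)(\tau,a-x)=-(\alpha_1/\alpha_{-1})^xE(\tau,a+x).$$
Substitution shows that $\rho_a$ commutes with the rule, and that a $\rho_a$-invariant configuration that is zero at $a$ remains zero there. The relevant free evolutions are those that vanish at $0$ and $n+1$ and are invariant under $\rho_0$ and $\rho_{n+1}$.
3. *Null boundary, $d=1$ and $\alpha_{-1}\alpha_1=0$.* By symmetry assume $\alpha_{-1}=0$. The relevant free evolutions are the $E_g$ with $g(y)=0$ for all $y>n$.

## 3 A faster tester

In this section $d=1$ and the rule is non-degenerate. Let $\sigma_-<\sigma_+$ be the extreme exponents of $f$, so that $\sigma_-\le0\le\sigma_+$. Unless stated otherwise, $p$ exceeds a sufficiently large absolute constant $p_0$.

### 3.1 The distance of a short evolution

For $W\in\{2p,4p\}$, the initial values on $[-W,W]$ determine the evolution on the trapezoid
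$$\Theta_W=\{(\tau,\xi):0\le\tau<p,\ -W-\tau\sigma_-\le\xi\le W-\tau\sigma_+\}.$$
A *right diagonal* moves by $-\sigma_+$ in each time step, and a *left diagonal* moves by $-\sigma_-$. They are parallel to the two sides of the trapezoid.

**Fact 3.1** *Let $\ell\le p$ and $1\le j\le\ell/2$. Suppose that a row $h$ of an evolution vanishes on $[b-2\ell,b-j]$ but not on $(b-j,b]$. Then one of the right diagonals that start in this row at $b$ and $b-1$ has at least $\ell/2$ nonzero values among its first $\ell$ points. The mirror statement holds for left diagonals.*

**Proof:** Write $f=\alpha X^{\sigma_+}(1+u(X^{-1}))$, where $u(Y)=u_1Y+u_2Y^2\ne0$. For $b'\in\{b,b-1\}$ and $0\le i<\ell$, the $i$-th value on the diagonal starting at $b'$ is
$$\alpha^i\sum_{k<j}q_k(i)\,h(b'-k),\qquad\text{where } q_k(i)=\sum_{l\le k}\binom il[Y^k]u^l.$$
If $u_1\neq0$, then $q_k$ has degree exactly $k$. Otherwise $q_k=0$ for odd $k$, and $q_k$ has degree exactly $k/2$ for even $k$. Hence, for one choice of $b'$, the sum is a nonzero polynomial in $i$ of degree less than $j$. It has fewer than $\ell/2$ roots. ∎

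The next proof combines polynomial behavior along diagonals with a covering argument, as in [BLMS22].

**Claim 3.2** (sparse evolutions vanish): *There is an absolute constant $\delta>0$ such that the following holds. Let $E$ be an evolution on $\Theta_W$ with at most $\delta p^2$ nonzero values, at most $\delta p$ of which lie in row $0$.*

1. *Row $0$ vanishes on $[-W+p/50,\,W-p/50]$.*
2. *If, in addition, each of the two outermost diagonals on each side has at most $\delta p$ nonzero values, then $E=0$.*

**Proof:** We use the Hardy–Littlewood maximal inequality in the following form: for finite $S\subset\mathbb Z^2$, at most $O(|S|/\lambda)$ points are centers of a square in which $S$ has density above $\lambda$. Apply it to the support of $E$ with $\lambda=\sqrt\delta$. For small $\delta$, we obtain $(\tau,x)\in\Theta_W$ with $\tau\le p/100$ such that every square centered there has density at most $\sqrt\delta$. In particular $E(\tau,x)=0$. Let $[a,b]\ni x$ be the maximal interval on which row $\tau$ vanishes.

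Suppose that $b$ is farther than $p/50$ from the right end of the row. Then $E(\tau,b+1)\ne0$, and so $b-a=\Omega(\delta^{-1/4})$. Put $\ell=\lfloor(b-a)/800\rfloor\le p/100$, and apply Fact 3.1 at $b+j$ for each $1\le j\le\ell/2$. This yields $\Omega(\ell)$ distinct diagonals, and hence $\Omega(\ell^2)$ nonzero values within distance $O(\ell)$ of $(\tau,x)$. For small $\delta$ this is a contradiction. The same argument applies to $a$.

It follows that on $[-W+p/50,W-p/50]$ the initial row $g$ satisfies the linear recurrence with characteristic polynomial $(X^{-\sigma_-}f)^\tau$. This polynomial has at most two distinct roots. They are nonzero and have multiplicity at most $p/50$. So on this interval
$$g(y)=r_1(y)\lambda_1^y+r_2(y)\lambda_2^y,$$
where $\lambda_1\ne\lambda_2$ are nonzero elements of the algebraic closure and $\deg r_i<p/50$.

Among $p$ consecutive values of $y$, at least $p/2$ satisfy $g(y)=g(y+1)=0$. If exactly one $r_i$ were nonzero, it would have too many roots. If both were nonzero, then
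$$\lambda_1r_1(y+1)r_2(y)=\lambda_2r_1(y)r_2(y+1)$$
would hold at these values, and hence identically. Comparing leading coefficients would give $\lambda_1=\lambda_2$. Part 1 follows.

Part 2 follows from Part 1 by applying Fact 3.1, with $\ell=p$, at both ends of row $0$. ∎

Let $\Theta=\Theta_{4p}$ and $\Theta'=\Theta_{2p}$. Let $\mathcal C_k$ and $\mathcal C'_k$ be the codes formed by the evolutions on $\Theta$ and $\Theta'$ under the rule with coefficients $\alpha_\sigma^{p^k}$.

Let $\nu$ be the average of the uniform distributions on three sets: $\Theta$, its row $0$, and the union of its four outer diagonals with the columns $\xi=0$ and $\xi=1$. Let $\nu'$ be the average of the uniform distributions on $\Theta'$ and on its row $0$. By Claim 3.2, there is an absolute constant $K$ such that:

- **(a)** Every nonzero word of $\mathcal C_k$ has $\nu$-weight at least $1/K$.
- **(b)** Every word of $\mathcal C'_k$ that is nonzero at the origin has $\nu'$-weight at least $1/K$.
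- **(c)** If $\sigma_-=0$, then every word of $\mathcal C_k$ that is nonzero on $\Theta^+=\Theta\cap\{\xi\ge0\}$ has $\nu$-weight at least $1/K$ on $\Theta^+$. (Here $\Theta^+$ is a translate of $\Theta'$.)
- **(d)** The uniform distribution on column $0$, and every horizontal translate of $\nu'$ by at most $2p$, are pointwise at most $K\nu$.

By varying one coordinate at a time, these statements extend to $m$-fold tensor products and product measures, with $K^m$ in place of $K$.

### 3.2 Testing the tensor product

The next claim is a weighted form of Viderman's analysis [Vid15], composed recursively as in [BS06]. We include the proof because we need the dependence on $m$.

**Claim 3.3** *Let $G:\Theta^m\to\Sigma$. For $I\subseteq\{0,\dots,m-1\}$, let $d_I$ be the $\nu^m$-distance from $G$ to the set of functions whose lines in each direction $k\in I$ belong to $\mathcal C_k$. Then the distance from $G$ to $\bigotimes_k\mathcal C_k$ is at most $(19K)^{5m}\max_{|I|\le2}d_I$.*

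**Proof:** For $|I|\ge3$, split $I$ into nearly equal parts $I_1,I_2,I_3$. Let $G_a$ attain the distance $d_{I\setminus I_a}$. The set $S$ on which $G_1,G_2,G_3$ are not all equal has measure at most $\sum_ad_{I\setminus I_a}$.

Fix the coordinates outside $I$. A *slice* is obtained by also fixing the coordinates in one part $I_a$. It is *heavy* if $S$ has density at least $K^{-|I|}/2$ in it.

Every point of $S$ lies in a heavy slice. Indeed, suppose that $G_1\neq G_2$ at the point. By (a), they differ on measure at least $K^{-|I_3|}$ of the $I_3$-fiber through it. On half of this measure $G_3$ differs from, say, $G_1$. Since $G_1-G_3$ is a codeword on every $I_2$-fiber, the slice that fixes $I_1$ is heavy.

Deleting the heavy slices leaves a product set on which the $G_a$'s agree. Their common restriction lies in the tensor product of the punctured codes, so it extends to a word of $\bigotimes_{k\in I}\mathcal C_k$. Averaged over the coordinates outside $I$, the deleted measure is at most $6K^{|I|}\nu^m(S)$. Hence
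$$d_I\le19K^{|I|}\max_ad_{I\setminus I_a}.$$
Since $|I\setminus I_a|\le4|I|/5$, the claim follows by induction. ∎

### 3.3 The tester and its analysis

Let $m$ be the largest integer such that $p^m\le\min(t,\epsilon n/100)$. If there is no such $m\ge0$, or if $p\le p_0$, set $m=0$. Put $T=\lceil t/p^m\rceil$ and $R=4p\sum_{k<m}p^k\le8p^m$.

Extend $\mathtt{ENV}$ to a function $F$ according to the three cases of Section 2. In Case 1 extend it periodically. In Case 2 put zeros at $0$ and $n+1$ and reflect. In Case 3 put zeros at all $x>n$. Each value of $F$ costs at most one query.

Let $\mathcal X=[n]$ in Cases 1 and 2, and $\mathcal X=\{R+1,\dots,n\}$ in Case 3. Define $F_x$ on $\Theta^m$ by
$$F_x\big((\tau_k,\xi_k)_{k<m}\big)=F\Big(\sum_kp^k\tau_k,\ x+\sum_kp^k\xi_k\Big).$$

**The tester.** Let $\beta=\epsilon/(TC_0^{m+1})$, where $C_0$ is a large absolute constant. The tester accepts if all the following checks pass.

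1. *Plane check* (repeated $O(1/\beta)$ times, and skipped if $m=0$). Select $x\in\mathcal X$ and directions $k,k'<m$ uniformly, and select the other coordinates according to $\nu$. Read $F_x$ on the resulting plane, which is a line if $k=k'$. Check that its lines are codewords. In Case 3, perform the check also for $x=n+1$.
2. *Long-step check* (repeated $O(1/\epsilon)$ times). Select $\tau<t$ and $x\in\mathcal X$ uniformly, and write $\tau=ip^m+\tau'$ with $0\le\tau'<p^m$. Check that
$$F(\tau,x)=\sum_y\big([X^y]f^{ip^m}\big)F(\tau',x+y).$$
By (1), the sum has at most $2T$ nonzero terms.

The tester is nonadaptive, and by (1) it always accepts legal environments. It makes $O(p^4TC_0^m/\epsilon)$ queries, which is within the bound of Theorem 1.1. (For $p\le p_0$ this is $O(t/\epsilon)$, and it suffices that $C\ge\log p_0$.)

For soundness, assume that a plane check fails with probability at most $\beta$, and that a long-step check fails with probability at most $\epsilon/4$. We show that $\mathtt{ENV}$ is $\epsilon$-close to legal. This is immediate when $m=0$, so let $m\ge1$.

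**Inferring from the plane checks.** Let $C_x\in\bigotimes_k\mathcal C_k$ be closest to $F_x$, and let $e_x$ be their distance. By Claim 3.3, the average of $e_x$ over $\mathcal X$ is at most $2^{O(m)}\beta$. Call $x$ *good* if $e_x<K^{-2m}/2$. All but a $2^{O(m)}\beta$ fraction of $\mathcal X$ is good. In Case 3, the location $n+1$ is good as well.

**Constructing an initial configuration.** Suppose that some $C'\in\bigotimes_k\mathcal C'_k$ is at $(\nu')^m$-distance less than $K^{-m}/2$ from the restriction of $F_y$ to $(\Theta')^m$. Then let $g(y)$ be the value of $C'$ at the origin. By (b), this value does not depend on the choice of $C'$. If there is no such $C'$, or the restriction is undefined, let $g(y)=0$.

If $x$ is good and all $|\xi_k|\le2p$, then by (d) a translate of $C_x$ can serve as $C'$. Therefore
$$g\Big(x+\sum_kp^k\xi_k\Big)=C_x\big((0,\xi_k)_k\big).\tag{2}$$

We verify that $E_g$ restricts to a legal environment. In Cases 1 and 2, the definition of $g$ commutes with translations and reflections, so $g$ inherits the symmetries of $F$. In Case 2 this also gives $g(0)=g(n+1)=0$, since $p$ is odd.

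In Case 3, $F_{n+1}$ vanishes on $(\Theta^+)^m$, so by (c) the word $C_{n+1}$ vanishes there too. By (2), $g(y)=0$ for $n+1\le y\le n+1+R/2$. For larger $y$, the function $F_y$ vanishes on $(\Theta')^m$, and again $g(y)=0$.

**Conclusion: Deriving Theorem 1.1.** Let $x$ be good and let $\tau=\sum_kp^k\tau_k<p^m$. Expanding $C_x((\tau_k,0)_k)$ down to row $0$ in each coordinate, and using (1) and (2), gives
$$C_x\big((\tau_k,0)_k\big)=E_g(\tau,x).$$
By (d), it follows that $F$ and $E_g$ differ on at most a $2^{O(m)}\beta$ fraction of $[0,p^m)\times\mathcal X$.

Any disagreement in $[0,t)\times\mathcal X$ implies that the corresponding long-step check fails, or that one of the terms on its right-hand side is a disagreement. Each such term lies in a column of $\mathcal X$ (up to the symmetries), or in a column where both functions vanish. Its distribution is bounded by a constant times the uniform one. So the distance between $\mathtt{ENV}$ and $E_g$ is at most
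$$\epsilon/4+O(T)\cdot2^{O(m)}\beta+R/n\le\epsilon.\qquad∎$$

## 4 A polynomial lower bound

We construct a sparse free evolution whose support has two sides, and erase one side. We show that few queries are unlikely to hit two points on opposite sides that depend on a common initial cell. We also show that there are large sets on one side that determine equally large sets on the other. The first property hides the erasure from the tester. The second makes a sum of many shifted copies far from legal.

**Parameters.** We use a large integer $L$ that depends only on $d$, and an integer $w$ that grows with $t$. Set
$$A=L^{40},\qquad\ell=2wL,\qquad r=\ell A,\qquad\gamma=\frac1{2LA},$$
so that $\gamma r=w$. Let $B=p^b$, where $b$ is sufficiently large in terms of $L$ and $d$, and let $D=B^{2r+1}$. Constants hidden by $O_d(\cdot)$ depend only on $d$, and not on $L$ or $p$.

### 4.1 A set system with a bottleneck

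Take a bipartite multigraph with $w$ left and $w$ right vertices. We require that it is a union of $20$ perfect matchings, and that every left set and right set of size at least $w/4$ each are joined by an edge. Random matchings have this property with positive probability, since $4^w(3/4)^{5w}<1$.

Let $e(I,I')$ be the number of edges between a left set $I$ and a right set $I'$. Considering a maximal matching between them gives
$$e(I,I')\ge\min(|I|,|I'|)-w/4.\tag{3}$$

Give each vertex $L$ *slots*. A *word* assigns to each of the $\ell$ slots a symbol in $(\mathbb Z_{L^2})^{20}$, a group of size $A$. A word is *admissible* if, for every $i$ and every edge $uv$ of the $i$-th matching, the sum of the symbols at $u$ and the sum of the symbols at $v$ agree in coordinate $i$. The admissible words form a group.

Identify $[r]$ with the set of pairs (slot, symbol), so that a word is a subset of $[r]$. Let $\mathcal J$ be the family of admissible words, and let $\mathcal K$ be the family of all their subsets. A slot is *empty* in $Z\subseteq[r]$ if $Z$ contains none of its pairs. Define
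$$\varphi(Z)=\#\{\text{left vertices with an empty slot}\}-\#\{\text{right vertices with an empty slot}\}.$$
Adding one element to $Z$ changes $\varphi(Z)$ by at most $1$.

**Fact 4.1** *For a uniform $J\in\mathcal J$ and any $b_1,\dots,b_r\ge0$,*
$$\mathbb E\prod_{j\in J}(1+b_j)\le\exp\Big(A^{-1/2}\sum_jb_j\Big).$$

**Proof:** On any set of slots that omits a slot of every vertex, the symbols of $J$ are uniform and independent. Hence $\Pr[S\subseteq J]\le A^{-|S|/2}$ for every $S\subseteq[r]$. Now expand the product. ∎

**Fact 4.2** (the bottleneck): *For $0<\kappa\le49$,*
$$\sum_{U\in\mathcal K}\kappa^{\ell-|U|}L^{-|\varphi(U)|}\le|\mathcal J|\cdot101^{2w}L^{w/2}.$$

**Proof:** Fix the set of empty slots. Suppose that vertex $v$ has $k_v$ of them, and let $I$ and $I'$ be the sets of left and right vertices with $k_v>0$. The admissible words that are zero outside these slots form a subgroup of size
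$$L^{2e(I,I')}\prod_{v\in I\cup I'}A^{k_v-1}.$$
The number of $U\in\mathcal K$ with exactly these empty slots is $|\mathcal J|$ divided by this size. Since $\sum_{k\ge1}\binom Lk\kappa^kA^{1-k}\le100L$, the sum in question is at most
$$|\mathcal J|\sum_{I,I'}100^{|I|+|I'|}\,L^{2\min(|I|,|I'|)-2e(I,I')}.$$
Apply (3). ∎

### 4.2 Embedding the set system in the digits

Permute the coordinates so that two monomials of $f$ have different $X_1$-exponents. Regard Laurent polynomials as polynomials in $X_1$ over the integral domain $\Sigma[X_2^{\pm1},\dots,X_d^{\pm1}]$. Let $\mathrm{ex}(u)$ be the set of $X_1$-exponents of $u$. Splitting $u$ by residue classes shows that
$$h\ne0\ \text{ and }\ \mathrm{ex}(h)\subseteq N\mathbb Z\quad\Longrightarrow\quad\mathrm{ex}(uh)\bmod N=\mathrm{ex}(u)\bmod N.\tag{4}$$

Let $H=\{y\in\mathbb Z:B/4\le(y\bmod B)<3B/4\}$. We define two kinds of digit pairs $(\tau,\xi)\in[0,B)^2$.

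- The pair is *dark* if $\xi+\mathrm{ex}(f^\tau)+[-1,1]\subseteq H$.
- The pair is *clear* if there is a power $M$ of $p$ with $12\le M\le\sqrt B$ such that $\tau''=\tau\bmod M$ is less than $M/4$, and $\xi+a+[-M,M]$ is disjoint from $H$ for some $a\in\mathrm{ex}(f^{\tau-\tau''})$.

A clear pair is not dark, because by (1) the product $f^{\tau''}f^{\tau-\tau''}$ involves no cancellation. Let $\eta$ be the fraction of pairs that are dark.

**Claim 4.3** (on digit pairs):

1. *If $\tau\le B/16$ and $B/3\le\xi\le2B/3$, then $(\tau,\xi)$ is dark. Also, $1/50\le\eta\le2/3$.*
2. *If $\tau\ge15B/16$, then $(\tau,\xi)$ is not dark.*
3. *At least a $1-\eta-\gamma$ fraction of the pairs are clear.*

**Proof:** Part 1 follows from $\mathrm{ex}(f^\tau)\subseteq[-\tau,\tau]$, and from the fact that each $\tau$ has at most $B/2+1$ dark values of $\xi$.

For Part 2, suppose that $\mathrm{ex}(X_1^\xi f^\tau)\subseteq H$. Split this polynomial into pieces according to the maximal intervals of $H$, and multiply each piece by $f^{B-\tau}$. Since $1\le B-\tau\le B/16$, the products occupy disjoint intervals of length less than $B$. Each nonzero product has at least two exponents, because $f$ does and the coefficient ring is a domain. So $X_1^\xi f^B$ has two exponents at distance less than $B$, contradicting (1).

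For Part 3, consider $M=p^i$ for even $i\in[4,b/2]$. With probability at least $1/5$, the base-$p$ digits of $\tau$ in positions $i-1$ and $i-2$ force $\tau\bmod M<M/4$. These events are independent. So a suitable $M$ exists for all but a $(4/5)^{b/4-2}$ fraction of the $\tau$'s.

Fix such $\tau$ and $M$. The values of $\xi$ that are clear by means of $M$ form a union of arcs in $\mathbb Z_B$, each of length at least $B/3$. This union has at most three components, and every $\xi$ farther than $2M$ from it is dark. So at most $12\sqrt B$ values of $\xi$ are neither clear nor dark. Part 3 follows for large $b$. ∎

Write the time and the first space coordinate of a point $z$ in base $B$. For $j\in[r]$, digit position $2j-1$ is called *block $j$*. The even positions $0,2,\dots,2r$ are *spacers*. Let $Z(z)\subseteq[r]$ be the set of blocks in which the digit pair of $z$ is dark.

For $y\in\mathbb Z^d$, let $Z_0(y)$ be the set of blocks in which the digit of $y_1$ lies in $H$. Our initial configurations will be supported on
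$$V=\{y\in\mathbb Z^d:Z_0(y)\in\mathcal K\}.$$

**Claim 4.4** (dark blocks): *If $X^y$ occurs in $P_z$, then $Z(z)\subseteq Z_0(y)$.*

**Proof:** Let $(\tau,\xi)$ be the pair of $z$ in block $j$, and let $N=B^{2j-1}$. Factor $P_z$ according to the digits below, in, and above this position. By (1), the exponents of the three factors lie in $(-N,2N)$, in $N(\xi+\mathrm{ex}(f^\tau))$, and in $NB\mathbb Z$. So the digit of $y_1$ lies in $\xi+\mathrm{ex}(f^\tau)+[-1,1]$ modulo $B$. ∎

**Claim 4.5** (clear blocks): *Let $J\in\mathcal J$, and suppose that all blocks of $z$ outside $J$ are clear. Let $u\ne0$ have all its $X_1$-exponents of the form $\sum_{j\in J}e_jB^{2j-1}$, with $0\le e_j<B$. Then $uP_z$ has a monomial $X^y$ with $y\in V$.*

**Proof:** Write $z=(\tau,x)$ and $Q_i=u\,X_1^{x_1\bmod B^i}f^{\tau\bmod B^i}$. By (4), the polynomials $Q_i$, $Q_{i+1}$ and $uP_z$ have the same exponents modulo $B^i$. We choose such a residue one digit at a time, keeping the digits of the blocks outside $J$ out of $H$. This gives $Z_0(y)\subseteq J$.

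At a spacer or a block of $J$, extend the current residue to any residue that occurs. Otherwise let $N=B^i$, and let $(\tau_i,\xi_i)$ be the clear pair in position $i$, with parameters $M,\tau'',a$. The exponents of $Q'=Q_if^{\tau''N}$ lie in $(-MN/2,MN/2)+NB\mathbb Z$.

By (4), there is $e\in(-MN/2,MN/2)$ that agrees with the current residue modulo $N$ and occurs in $\mathrm{ex}(Q')$ modulo $NB$. Every exponent of $Q'$ that is congruent to $e$ modulo $MN$ is also congruent to $e$ modulo $NB$. Now
$$Q_{i+1}=Q'\,X_1^{\xi_iN}f^{(\tau_i-\tau'')N},$$
and the exponents of the last factor are multiples of $MN$. Considering the class of $e$ modulo $MN$ and applying (4), we see that $e+N(\xi_i+a)$ occurs in $\mathrm{ex}(Q_{i+1})$ modulo $NB$. Its digit in position $i$ is $\xi_i+a+\lfloor e/N\rfloor$ modulo $B$, which is not in $H$. ∎

### 4.3 Conflicts are rare

Call $z$ *positive* if $\varphi(Z(z))>0$. A pair $(z,z')$ is a *conflict* if $z$ is positive, $z'$ is not, and $Z(z)\cup Z(z')\in\mathcal K$. A *random shift* is a uniform $v\in[0,D)^2\times\{0\}^{d-1}$, which acts on the time and on the first space coordinate. Put
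$$\mu=|\mathcal J|\,\eta^\ell(1-\eta)^{r-\ell}.$$

**Claim 4.6** *For any two points $z,z'$ and a random shift $v$, the pair $(z+v,z'+v)$ is a conflict with probability at most $C_1^w\mu L^{w/2}$, where $C_1=101^2e^4$.*

**Proof:** Let $Z=Z(z+v)$ and $Z'=Z(z'+v)$. The relevant digits of $z+v$ are uniform, and those of $z'+v$ are obtained by adding $z'-z$ modulo $D$. Reveal the digits from the lowest upward, each block together with the spacer below it.

Let $a_j$ be the probability of $j\in Z\setminus Z'$, computed as if no carry enters the spacer below block $j$. In this computation both digit pairs are uniform, so $j\in Z'\setminus Z$ also has probability $a_j$. A carry into the spacer affects the block with probability at most $2/B\le\gamma$. So, conditioned on all lower digits:

- $j$ lies in both sets with probability at most $\eta$;
- $j$ lies only in $Z$ with probability at most $a_j+\gamma$, and likewise for $Z'$;
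- $j$ lies in neither set with probability at most $1-\eta-a_j+\gamma$.

In a conflict, $U=Z\cup Z'$ lies in $\mathcal K$ and $|\varphi(U)|\le|Z\triangle Z'|$. Weighting each conflict by $L^{|Z\triangle Z'|-|\varphi(U)|}\ge1$, we bound the probability by
$$\sum_{U\in\mathcal K}L^{-|\varphi(U)|}\prod_{j\in U}\big(\eta+2L(a_j+\gamma)\big)\prod_{j\notin U}(1-\eta-a_j+\gamma).\tag{5}$$

Put $b_j=400L(a_j+\gamma)$. Since $1/50\le\eta\le2/3$, the factors for $j\in U$ are at most $\eta e^{-a_j}(1+b_j)$, and those for $j\notin U$ are at most $(1-\eta)e^{-a_j+3\gamma}$.

A uniform $U\in\mathcal K$ with a given set of empty slots is the restriction of a uniform $J\in\mathcal J$. By Fact 4.1 and $\sqrt A\ge400L$, the average of $\prod_{j\in U}(1+b_j)$ over these $U$ is at most $\exp(\sum_j(a_j+\gamma))$. The terms $a_j$ cancel, and (5) is at most
$$e^{4\gamma r}\sum_{U\in\mathcal K}L^{-|\varphi(U)|}\eta^{|U|}(1-\eta)^{r-|U|}.$$
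Now use $\gamma r=w$ and Fact 4.2 with $\kappa=(1-\eta)/\eta$. ∎

### 4.4 Witnesses to illegality

Let $s=\lfloor B/3\rfloor$, $k=\lfloor s/(3200d)\rfloor$ and $N_j=B^{2j-1}$. For block $j$ we use two types of offsets:

- the *early* offsets $(0,N_je)$, for $e\in[0,s)^d$, which form a set $\mathcal A_j$;
- the *late* offsets $(kN_j,N_je)$, for $e\in[k,s-k)^d$.

The polynomials $X^{N_je}f^{kN_j}$ of the late offsets are linearly independent. By (1), they lie in the span of the polynomials of the early offsets. Complete them to a basis of this span by adding early offsets, and call the resulting set of offsets $\mathcal B_j$. At most a $2dk/s\le1/1600$ fraction of $\mathcal B_j$ is early.

From now on assume $4D\le t\le n/10$, and place the origin at the center of the space domain.

**A random witness.** Select $J\in\mathcal J$ uniformly, and select one slot of each vertex uniformly. The $2w$ elements of $J$ in these slots are the *active* blocks. Select a base point $z_0=(\tau,x)$ by the following independent choices.

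- A block outside $J$ gets a uniform clear pair. An inactive block of $J$ gets a uniform dark pair.
- An active block gets a uniform time digit in $[B-k,B)$ and the space digit $\lceil B/3\rceil$.
- Spacers get uniform pairs, except that the time digit just above an active block is uniform in $[0,B-1)$.
- $\lfloor\tau/D\rfloor$ is uniform in $[1,\lfloor t/D\rfloor)$, and $\lfloor x_1/D\rfloor$ is uniform in $[0,\lfloor n/(10D)\rfloor)$. The coordinates $x_2,\dots,x_d$ are uniform in $[0,n/10]$.

With sums taken over the active blocks, the witness consists of the two sets
$$R^+=z_0+\sum_{j\text{ left}}\mathcal A_j+\sum_{j\text{ right}}\mathcal B_j,\qquad R^-=z_0+\sum_{j\text{ left}}\mathcal B_j+\sum_{j\text{ right}}\mathcal A_j.$$
Each has $S=s^{2dw}$ points. A tensor product of bases is a basis, so $\{P_z:z\in R^+\}$ and $\{P_z:z\in R^-\}$ are both bases of the space
$$P_{z_0}\cdot\mathrm{span}\Big\{X^{\sum_jN_je_j}:e_j\in[0,s)^d\Big\}.\tag{6}$$
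All witness points have time in $[D,t)$, and their polynomials are supported in the box $\Omega=[-n/4,n/4]^d$.

Adding an offset leaves the space digit of its block in $[B/3,2B/3]$. An early offset does not change the time digit, so by Claim 4.3 the block is not dark. A late offset moves the time digit into $[0,k)$, so the block becomes dark. The resulting carry stops in the spacer above. Thus, for a witness point $z$, the set $Z(z)$ is $J$ minus the active blocks that received early offsets.

Call a witness point *proper* if at most $w/160$ of its offsets from the sets $\mathcal B_j$ are early. By Markov's inequality, at least $0.9S$ points of each of $R^+$ and $R^-$ are proper. The proper points of $R^+$ are positive, and those of $R^-$ are not.

Select a random witness, one of its two sets, and a uniform point of that set. Let $\lambda(z)$ be the probability that this point is proper and equals $z$.

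**Claim 4.7** (witnesses are spread out): *There is $C_2=O_d(1)$ such that $\Lambda=C_2^wL^{-3w/4}/\mu$ is at least $0.9$ and, for every $z$ and a random shift $v$,*
$$\lambda(z)=O_d\Big(\frac\Lambda{tn^d}\Big),\qquad\mathbb E_v\,\lambda(z+v)=O_d\Big(\frac1{tn^d}\Big).$$

**Proof:** Fix the digit pairs in positions $0,\dots,2r$ of a proper point. They determine $Z(z)$, and hence the set that the point came from, say $R^+$. They also determine the left active slots, which are the empty left slots.

There are at most $A^{w/160}=L^{w/4}$ ways to fill the empty right slots. Admissibility then determines the symbols in the empty left slots. So the chosen word and slots are compatible with these digits with probability at most $L^{-3w/4}/|\mathcal J|$.

Condition on the word and the slots. An active block, together with the spacer above it, takes any given value with probability at most $1/(ksB(B-1))=O_d(B^{-4})$. So the fixed digits appear with probability at most
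$$D^{-2}\cdot O_d(1)^w\cdot\eta^{-\ell}(1-\eta-\gamma)^{-(r-\ell)}.$$
Since $\gamma r=w$, the product of the two bounds is at most $\Lambda/D^2$ for a suitable $C_2$. Summing over the $D^2$ choices of digits gives $\Lambda\ge0.9$.

Conditioned on everything else, the quotients by $D$ and the last $d-1$ coordinates take any given value with probability $O_d(D^2/(tn^d))$. This gives the first bound. It also gives the second, since the $D^2$ points $z+v$ involve at most four such values. ∎

### 4.5 The hard distribution

Fix $L\ge(4C_1C_2)^4$, and then fix $b$. Let $w$ be the largest integer for which $D\le t/4$. For large $t$ we have $w=\Omega_d(\log t/\log p)$.

Let $h=\lceil\Lambda\rceil\le3\Lambda$. Independently for each $i\in[h]$, select a random shift $v_i$, and a configuration $g_i$ that is uniform on $V\cap\Omega$ and zero elsewhere. Define
$$G(z)=\sum_{i=1}^hE_{g_i}(z+v_i)\cdot\mathbf 1[\,z+v_i\text{ is positive}\,].$$

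Call a free evolution *central* if its initial configuration is supported in $[-0.3n,0.3n]^d$. A central evolution does not reach the boundary within $n/10$ steps, so it is legal under either boundary convention.

**Claim 4.8** ($G$ looks legal): *For every fixed set $Q$ of $q$ points, with probability at least $1-3q^24^{-w}$, the function $G$ agrees on $Q$ with a central evolution.*

**Proof:** By Claim 4.6, the probability that some set $Q+v_i$ contains a conflict is at most
$$q^2\cdot3\Lambda\cdot C_1^w\mu L^{w/2}=3q^2\big(C_1C_2L^{-1/4}\big)^w\le3q^24^{-w}.$$

Suppose that there is no conflict. Let $g_i'$ agree with $g_i$ on the cells $y\in V$ such that $X^y$ occurs in $P_z$ for some positive $z\in Q+v_i$, and let it be zero elsewhere. Then $E_{g_i'}=E_{g_i}$ on the positive points of $Q+v_i$.

If such a monomial also occurred in $P_{z'}$ for a non-positive $z'\in Q+v_i$, then Claim 4.4 would give $Z(z)\cup Z(z')\subseteq Z_0(y)\in\mathcal K$, which is a conflict. So $E_{g_i'}$ vanishes on the non-positive points of $Q+v_i$. Hence $G$ agrees on $Q$ with the central evolution $\sum_iE_{g_i'}(\cdot+v_i)$. ∎

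**Claim 4.9** ($G$ is far from legal): *There is $\epsilon=\epsilon(d)>0$ such that $G$ is $\epsilon$-far from legal with probability at least $0.9$.*

**Proof:** Fix the shifts, an index $i$ and a witness. We consider the witness shifted by $-v_i$, and keep the names $R^\pm$. Its points, and all cells that influence them, lie in the domain. Since $P_z=P_{v_i}P_{z-v_i}$, shifting preserves linear relations. So, by (6), the values of a legal environment on $R^-$ determine its values on $R^+$.

Condition on all $g_{i'}$ with $i'\ne i$. Then $G$ is fixed on the proper points of $R^-$. By (6) and Claim 4.5, every nontrivial linear combination of the polynomials of the unshifted set $R^+$ has a monomial in $V\cap\Omega$. Hence $G$ is uniformly distributed on the proper points of $R^+$.

Say that the witness *fails* for $i$ if some legal environment differs from $G$ on fewer than $S/20$ of its proper points. A Hamming ball of radius $S/20$ in $\Sigma^S$ has at most $2^{0.29S}|\Sigma|^{S/20}$ elements. We count the choices for such an environment on the improper points of $R^-$, then on the proper points of $R^-$, and then for its differences from $G$ on the proper points of $R^+$. The witness therefore fails with probability at most
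$$\frac{|\Sigma|^{0.1S}\big(2^{0.29S}|\Sigma|^{S/20}\big)^2}{|\Sigma|^{0.9S}}\le2^{-S/10}.$$

Let $\bar\lambda(z)=\frac1h\sum_i\lambda(z+v_i)$. Since the shifts are independent, Claim 4.7 gives
$$\mathbb E\sum_z\bar\lambda(z)^2\le\frac1h\max_z\lambda(z)+\max_z\mathbb E_v\lambda(z+v)=O_d\Big(\frac1{tn^d}\Big).$$
By Markov's inequality, two events hold together with probability at least $0.9$. First, $\sum_z\bar\lambda(z)^2=O_d(1/(tn^d))$. Second, a random witness fails for a random $i$ with probability at most $1/2$.

Assume both, and let $Y$ be the set on which $G$ differs from an arbitrary legal environment. Then
$$\sum_{z\in Y}\bar\lambda(z)\ge\frac12\cdot\frac{S/20}{2S}=\frac1{80}.$$
The Cauchy–Schwarz inequality gives $|Y|=\Omega_d(tn^d)$. ∎

**Conclusion: Deriving Theorem 1.2 for $t\le n/10$.** We mask $G$ with a random codeword, as is standard for linear properties (cf. [BHR05]). Let $U$ be a uniformly distributed legal environment, and compare $U$ with $U+G$.

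Fix the coins of a $q$-query tester, and consider a leaf of its decision tree with query set $Q$. For each value of $G$ that agrees on $Q$ with a legal environment, $U$ and $U+G$ have the same distribution on $Q$. By Claim 4.8, the probability of this leaf under $U+G$ is at least $1-3q^24^{-w}$ times its probability under $U$. So the two distributions of leaves are at statistical distance at most $3q^24^{-w}$.

The tester accepts $U$ with probability at least $2/3$. By Claim 4.9, it accepts $U+G$ with probability at most $0.4$. Hence $q\ge2^w/4=t^{\Omega_d(1/\log p)}$.

**Conclusion: Deriving Theorem 1.2 for $n/10<t=O(n)$.** Construct $G$ using $\lfloor n/10\rfloor$ in place of $t$. Its definition, and Claim 4.8, apply at all times on the infinite grid.

In Case 3 of Section 2, central evolutions remain legal forever, and the argument above applies directly.

In Cases 1 and 2, replace $G$ by the sum of its images under the group generated by the translations or reflections of Section 2. This operation maps central evolutions to legal ones. Each query involves only $O(1)$ points that a central evolution or $G$ can reach, so Claim 4.8 applies with $O(q)$ points. Inside the domain, the first $\lfloor n/10\rfloor$ rows are unchanged.

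In all three cases the distance from legality is $\Omega_d(n/t)$ with probability at least $0.9$, and the lower bound follows as before. ∎

## 5 Directions for Further Research

Our constants were not optimized, and the exponent in Theorem 1.2 is very small.

**Open Problem 5.1** *What is the optimal exponent for the one-dimensional XOR rule? By Theorem 1.2 and [GR17], it is positive and at most $0.8$.*

The lower bound holds in every dimension, whereas Claim 3.2 is specific to $d=1$.

**Open Problem 5.2** *For $d\ge2$, can every linear rule be tested with $n^{O_d(1/\log p)}$ queries, for constant $\epsilon$ and $t=\Theta(n)$?*
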